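# Stationary Points of Wide GANs via Primal-Dual Optimization with Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient training of a generative adversarial network (GAN) is known to reach a stationary solution when the discriminator is a regularized linear combination of fixed basis functions. Once the basis functions are trained too, the method can cycle. We show that width and one resampling step restore convergence.

Let each player be an average of $m$ bounded smooth subnetworks of any architecture, and let the loss be smooth and convex-concave in the two averages. In every iteration we overwrite the $j$th subnetwork, with probability $(j/m)^{1/\alpha}$, by the gradient update of a randomly chosen subnetwork. Suppose the loss is strongly convex-concave in the averages, with a coupling that is linear in the discriminator and has relative strength $\kappa$. Then for $\alpha=\frac2\pi\arctan\frac1\kappa$, the expected squared projected gradient, averaged over $T$ iterations, is $O(T^{-\alpha}+m^{-1/2})$. This holds from every initialization. It needs no rank condition on the network Jacobians and has no explicit dependence on dimension or sample size.

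When arbitrary optimizers replace the gradient step, the same rate bounds the average gain they can find. For that guarantee, the exponent $\alpha$ is optimal among methods that use the optimizers as black boxes. Without strong convexity, as in a Wasserstein GAN with a mixture generator, we still obtain convergence, but only at a logarithmic rate.

## 1 Introduction

A GAN (Goodfellow et al., 2014) is trained by letting two neural networks take gradient steps against each other. For a single network, gradient descent reaches an approximate stationary point from any initialization, whatever the smooth architecture. For two competing networks even this guarantee fails.

Anonymous (2018) observed that many GANs have a coupling term that is linear in the discriminator. They obtained an $O(1/T)$ stationarity rate for the alternating gradient method when the inner problem is strongly concave. This requires the discriminator to be a linear combination of predefined basis functions, and they left the case of a neural discriminator open. We now know that some structure is needed. General nonconvex-nonconcave problems require exponentially many queries (Bernasconi et al., 2026a), and they are PPAD-hard even for quadratic objectives (Bernasconi et al., 2026b).

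In this work both players are *wide*: each is an average of $m$ trainable subnetworks, which we call units. The loss is smooth and convex-concave in the averages. It may be nonconvex-nonconcave in the weights. Our contributions are as follows.

1) We give a single-loop algorithm, consisting of a gradient step and a resampling step, that stores no past iterates. For bounded smooth units and a strongly convex-concave loss, a random iterate is $\epsilon$-stationary in expectation with width $O(\epsilon^{-4})$ after $O(\epsilon^{-2/\alpha})$ iterations. The exponent $\alpha$ depends on the coupling strength. For unconstrained units with Lipschitz second derivatives, a variant reaches approximate second-order local Nash equilibria.

2) We show that the gradient step can be replaced by any pair of optimizers, with no assumption on their quality. The algorithm then finds networks that these optimizers can barely improve. For linear coupling, the exponent in this guarantee is optimal among black-box methods.

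3) Without strong convexity, we obtain both the first-order and the black-box guarantee in $\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ iterations. The black-box guarantee then requires $\exp(\Omega(\epsilon^{-1}))$ iterations.

Earlier convergence results fall into three groups. The first keeps the inner problem concave in the trained parameters. The complexity is well understood there (Lin et al., 2020; Zhang et al., 2021), but the hidden layers of the discriminator are not trained.

The second group is the closest to ours. It studies *hidden* convex-concave games, in which convexity holds in the network outputs. Plain gradient dynamics can cycle in such games (Vlatakis-Gkaragkounis et al., 2019). Sakos et al. (2023) prove convergence assuming well-conditioned Jacobians. Patel & Vlatakis-Gkaragkounis (2025) establish such conditioning for two-layer networks with Gaussian initialization and width cubic in the sample size. These works reach a global equilibrium, which is more than we claim. Our bounds allow the Jacobians to degenerate arbitrarily, and our width does not scale with the sample size.

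The third group uses mixtures, as proposed for GANs by Arora et al. (2017). Mean-field analyses (Domingo-Enrich et al., 2020; Lu, 2023; Wang & Chizat, 2026) rely on diffusion, on reweighting a well-spread initialization, or on starting near an equilibrium. Double oracle methods (Oliehoek et al., 2018; Assos et al., 2023) keep growing pools of strategies and solve a game on the pools in each round. Outside these groups, Mangoubi & Vishnoi (2021) treat general objectives under a different, asymmetric notion of equilibrium.

Several of our tools have precedents. Historical averaging is a known GAN heuristic (Salimans et al., 2016). Copying of neurons appears in Rotskoff et al. (2019), and copying at unequal rates is the heterogeneous voter model (Masuda et al., 2010). Granger (1980) showed that a population of exponential memories can act as a power-law memory. Lemma 1 is a discrete relative of the coercivity of fractional derivatives (Ervin & Roop, 2006). The idea of replacing a decreasing potential by a sublinearly growing sum comes from the relaxed quasi-orthogonality of Feischl (2022). See also Feischl & Niederkofler (2026), and Gantumur (2026), whose Galerkin hierarchies with power-law growth are relatives of our lower bound.

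Section 2 sets up the problem. Section 3 presents the algorithm and the convergence results, and Section 4 gives the lower bounds. All proofs are in the appendix.

## 2 Generative adversarial networks and min-max problems

### 2.1 Wide networks

Let $\mathcal X,\mathcal Y$ be bounded closed convex subsets of real Hilbert spaces. We are mainly interested in losses of the form

$$f(X,Y)=h(X)+\langle g(X),Y\rangle-l(Y),\tag{1}$$

where $g$ is $L_g$-Lipschitz with $L_g>0$. A generator unit is a map $\phi:\mathcal V\to\mathcal X$, and a discriminator unit is a map $\psi:\mathcal W\to\mathcal Y$. A unit may be one neuron with its output weight, or an entire deep network. The training problem of width $m$ is

$$\min_{v\in\mathcal V^m}\max_{w\in\mathcal W^m}\ f_m(v,w)\triangleq f\Big(\frac1m\sum_{j=1}^m\phi(v_j),\ \frac1m\sum_{j=1}^m\psi(w_j)\Big).\tag{2}$$

### 2.2 Examples

**Wasserstein GAN with a mixture generator.** Let smooth discriminator units lie in a Sobolev space of high order with reproducing kernel $k$. For any smooth generator $G_v$ with bounded weights and seeds, put $\phi(v)=\mathbf E\,k(G_v(\mathbf x),\cdot)$. Then $X$ represents a mixture of $m$ generators, and

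$$f(X,Y)=\langle X-\mathbf E\,k(\mathbf y,\cdot),Y\rangle$$

is the mean of $Y$ on generated data minus its mean on real data. This loss is convex-concave, though not strongly so. The kernel affects only the constants, since the gradients of $f_m$ come from ordinary backpropagation.

**GANs with a reconstruction loss.** Conditional GANs often add a small adversarial term to a squared error (Ledig et al., 2017). With $X$ in $L^2$ and $Y$ as above, consider

$$f(X,Y)=\tfrac12\mathbf E\|X(\mathbf x)-\mathbf y\|^2+\lambda\big(\mathbf E\,Y(X(\mathbf x))-\mathbf E\,Y(\mathbf y)-\tfrac12\|Y\|^2\big).$$

If all $Y\in\mathcal Y$ have Hessians bounded by $c<1/\lambda$, this loss is strongly convex-concave.

**Adversarial moment estimation.** Liao et al. (2020) study losses on $L^2$ spaces of the type

$$f(X,Y)=\mathbf E[(X(\mathbf a)-\mathbf b)Y(\mathbf c)]+\tfrac\mu2\mathbf EX(\mathbf a)^2-\tfrac\gamma2\mathbf EY(\mathbf c)^2.$$

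Here $L_g=1$ is valid for every data distribution.

## 3 Algorithm design and convergence analysis

Write $u=(X,Y)$ and $\mathcal U=\mathcal X\times\mathcal Y$, and let $D$ be the diameter of $\mathcal U$. Put $F=(\nabla_Xf,-\nabla_Yf)$, where the gradients need only give the derivatives of $f$ along segments in $\mathcal U$. We also write $\theta_j=(v_j,w_j)$ and $\Phi(\theta_j)=(\phi(v_j),\psi(w_j))$, so that $u=\frac1m\sum_j\Phi(\theta_j)$. We use the following assumptions.

- **(A1)** On $\mathcal U$, the map $F$ is $L$-Lipschitz with $L\ge1$, and $\|F\|\le M$.
- **(A2)** $f$ is $\mu$-strongly convex in $X$ and $\gamma$-strongly concave in $Y$, with $\mu,\gamma>0$.
- **(A3)** $\mathcal V,\mathcal W$ are closed convex subsets of Euclidean spaces. The map $\Phi$ is $L_1$-Lipschitz and has an $L_2$-Lipschitz derivative.

Under (A2) we rescale $X$ by $\sqrt\mu$ and $Y$ by $\sqrt\gamma$. This leaves $f_m$ unchanged and makes both moduli equal to one. The constants $L,M,D,L_1,L_2$ then refer to the rescaled problem. Define

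$$\kappa\triangleq\frac{L_g}{\sqrt{\mu\gamma}},\qquad\alpha\triangleq\frac2\pi\arctan\frac1\kappa\in(0,1).\tag{3}$$

Thus $\kappa$ is the Lipschitz constant of $g$ after rescaling. The results of this section also hold for losses not of the form (1), with $\kappa\triangleq L$.

### 3.1 Algorithm description

Fix $\tau\in(0,1]$, and give the $j$th unit the refresh rate

$$\rho_j=(j/m)^{1/\alpha},\qquad j=1,\dots,m.$$

Starting from any weights, the *resampled primal-dual algorithm* repeats two steps.

1. **Propose.** Compute trial weights $\theta^+=(\theta_1^+,\dots,\theta_m^+)$.
2. **Resample.** Independently for each $j$, draw $i$ uniformly from $\{1,\dots,m\}$, and set

$$\theta_j^{\rm new}=\begin{cases}\theta_i^+&\text{with probability }\rho_j\tau,\\ \theta_i&\text{with probability }\rho_j(1-\tau),\\ \theta_j&\text{with probability }1-\rho_j.\end{cases}\tag{4}$$

The *gradient version* takes $\tau=1$ and proposes one projected descent/ascent step:

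$$\theta_j^+=\operatorname{proj}_{\mathcal V\times\mathcal W}\big(\theta_j-\Gamma_j/\beta\big),\qquad\Gamma_j\triangleq m\big(\nabla_{v_j}f_m,-\nabla_{w_j}f_m\big)=\Phi'(\theta_j)^*F(u).\tag{5}$$

**Remark 1 (comparison with the gradient method).** The usual method replaces every unit by its own update. Here a unit is occasionally replaced by the update of a random unit. Both players use the same stepsize, and there is no inner loop.

**Remark 2 (the role of the rates).** Slowly refreshed units act as a memory. Up to initialization and sampling errors, the current network is an average of past proposals, with weight

$$p_k\triangleq\frac1m\sum_{j=1}^m\rho_j(1-\rho_j)^{k-1}\tag{6}$$

on lag $k\ge1$. Note that $\sum_kp_k=1$. For large $m$ these weights decay like $k^{-1-\alpha}$, so the time derivative in the gradient flow is effectively replaced by a derivative of order $\alpha$. Such a derivative shifts phases by $\pi\alpha/2$, while the game rotates directions by at most $\arctan\kappa$. The choice (3) makes the two angles add up to $\pi/2$. Lemmas 1 and 2 make this precise.

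### 3.2 Convergence analysis

For finitely supported sequences $(a_t)_{t\in\mathbb Z}$ and $(b_t)_{t\in\mathbb Z}$ in a Hilbert space, define

$$\mathcal E(a,b)=\frac12\sum_{t}\sum_{k\ge1}p_k\langle a_t-a_{t-k},b_t-b_{t-k}\rangle,\qquad\mathcal A(a,b)=\sum_t\sum_{k\ge1}p_k\big(\langle a_{t-k},b_t\rangle-\langle a_t,b_{t-k}\rangle\big),$$

and put $\mathcal E(a)=\mathcal E(a,a)$. The form $\mathcal A$ measures the area swept out when the players cycle, and $\mathcal E$ measures the dissipation due to memory.

**Lemma 1 (Area Lemma).** *For all such sequences,*

$$\kappa|\mathcal A(a,b)|\le\mathcal E(a)+\mathcal E(b)+\frac{2(1+\kappa)}m\sum_t\big(\|a_t\|^2+\|b_t\|^2\big).$$

The next lemma takes the place of a potential function. It holds along every path in $\mathcal U$, which is why the architecture plays no role.

**Lemma 2.** *Assume (A1) and (A2). Let $u_*,z_0,\dots,z_{T-1}\in\mathcal U$, and put $z_t=u_*$ for $t<0$. Then*

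$$\frac1T\sum_{t=0}^{T-1}\Big\langle F(z_t),\sum_{k\ge1}p_kz_{t-k}-z_t\Big\rangle\le\frac{MD}{(1-\alpha)T^\alpha}+\frac{2(1+\kappa)D^2}m.$$

Let $u_t=(X_t,Y_t)$ and $u_t^+=(X_t^+,Y_t^+)$ be the current and the proposed networks at iteration $t$. Put $d_t=u_t^+-u_t$ and

$$B(T,m)\triangleq MD\Big(\frac2{(1-\alpha)T^\alpha}+\frac1{\sqrt m}\Big)+\frac{2(1+\kappa)D^2}m.$$

**Lemma 3.** *Assume (A1) and (A2). For any measurable rule generating the proposals, possibly randomized and dependent on the history,*

$$-\frac\tau T\sum_{t=0}^{T-1}\mathbf E\langle F(u_t+\tau d_t),d_t\rangle\le B(T,m).$$

We measure stationarity by the proximal gradient

$$\|\nabla\mathcal L(\theta)\|^2\triangleq\frac{\beta^2}m\sum_{j=1}^m\|\theta_j-\theta_j^+\|^2,$$

with $\theta^+$ given by (5). It vanishes exactly at the first-order stationary solutions of (2). Because of the factor $m$ in $\Gamma_j$, it does not become small merely because the network is wide.

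**Theorem 1.** *Assume (A1)–(A3), and let $\beta\ge ML_2+2LL_1^2$. For every initialization and all $m,T\ge1$, the iterates $\theta^t$ of the gradient version satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbf E\|\nabla\mathcal L(\theta^t)\|^2\le2\beta B(T,m).$$

*In particular, a uniformly random iterate has $\mathbf E\|\nabla\mathcal L\|^2\le\epsilon^2$ for some $m=O(\epsilon^{-4})$ and $T=O(\epsilon^{-2/\alpha})$.*

In practice each player may run a much stronger optimizer against its frozen opponent. The total gain that the two optimizers find is

$$\delta_t\triangleq\big[f(X_t,Y_t)-f(X_t^+,Y_t)\big]+\big[f(X_t,Y_t^+)-f(X_t,Y_t)\big].$$

This is the empirical duality gap used to monitor GANs by Grnarova et al. (2019). Both brackets are nonnegative if the optimizers reject harmful proposals.

**Theorem 2.** *Assume (A1) and (A2), and let $\tau=1/(2L)$. For arbitrary measurable units and proposal rules, every initialization, and all $m,T\ge1$,*

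$$\frac1T\sum_{t=0}^{T-1}\mathbf E\,\delta_t\le2L\,B(T,m).$$

Strong convexity can be removed at the price of a slower rate. No regularizer has to be added to the loss or evaluated.

**Corollary 1.** *Assume (A1), and let $f$ be convex-concave. For every $\epsilon\in(0,1/2)$ there are $\alpha=\Theta(\epsilon)$, $m=O(\epsilon^{-4})$ and $T=\exp(O(\epsilon^{-1}\log\epsilon^{-1}))$ such that a uniformly random iterate satisfies:*

*(a) $\mathbf E\|\nabla\mathcal L\|^2\le\epsilon^2$ for the gradient version, if (A3) holds and $\beta\ge ML_2+2LL_1^2$ is fixed;*

*(b) $\mathbf E\,\delta\le\epsilon$ for arbitrary proposals, with a suitable $\tau=\Theta(\epsilon)$.*

For the Wasserstein GAN of Section 2.2, part (b) has a direct meaning. Suppose the generator's optimizer always achieves $f(X^+,Y)\le\epsilon$ against a frozen discriminator. Then $\mathbf Ef(X,Y^+)\le2\epsilon$, so the discriminator's optimizer separates the trained generator from the data by at most $2\epsilon$ in expectation.

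Finally, we can rule out directions of negative curvature. Let $H_j$ be the Hessian at $\theta_j$ of $\langle F(u),\Phi(\cdot)\rangle$, with $u$ frozen. Put $\nu_j=\max\{0,-\lambda_{\min}(H_j)\}$.

**Corollary 2.** *Assume (A1)–(A3). Let $\mathcal V,\mathcal W$ be entire Euclidean spaces, and let $\Phi$ have an $L_3$-Lipschitz second derivative. There is a proposal rule, using only $\Gamma_j$ and a lowest eigenpair of each $H_j$, for which*

$$\frac1T\sum_{t=0}^{T-1}\mathbf E\Big[\|\nabla\mathcal L(\theta^t)\|^2+\frac1m\sum_j\nu_j(\theta^t)^3\Big]=O(T^{-\alpha}+m^{-1/2}).$$

By convexity and Taylor's theorem, unilateral deviations that move each $\theta_j$ by at most $r$ gain in total at most

$$r\|\nabla\mathcal L\|+\frac{r^2}{2m}\sum_j\nu_j+\frac{ML_3r^3}6.$$

In this sense Corollary 2 yields an approximate second-order local Nash equilibrium.

## 4 Lower bounds

We first show that neither width nor resampling can be dropped from Theorem 1.

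**Proposition 1.** *Consider problems of the form (1)–(2) satisfying (A1)–(A3).*

*(a) For every fixed $\kappa>0$, finding an $\epsilon$-stationary point at width $m=1$ is PPAD-hard. This holds with $1/\epsilon$ and all constants polynomial in the dimension.*

*(b) There is an instance with $\kappa=1$ and the following property. At every width there is an initialization from which the alternating projected gradient method stays bounded away from stationarity, for any two stepsizes in $(0,1/4]$ applied to $\Gamma_j$.*

We next show that the exponent in Theorem 2 is exact. A *black-box method* may call the pair of optimizers on networks of its choice. Every unit that it submits or outputs must lie in the linear span of the initial units and the units returned so far. Its width and its other computations are unrestricted. This class contains our algorithm, fictitious play and the double oracle method.

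**Theorem 3.** *Let $\kappa>0$ and $T\ge1$. There are a loss (1) with $\mu=\gamma=1$, $L_g=\kappa$, $L=1+\kappa$, $D=2\sqrt2$ and $M\le LD$, an initialization, and deterministic optimizers that never make harmful proposals, with the following property. At the output of any black-box method after $T$ calls, the optimizers find a gain*

$$\delta\ge\tfrac14(T+1)^{-\alpha}.$$

*Among convex-concave losses with $L=1$ and $M\le D=2\sqrt2$, the corresponding bound is $\delta\ge1/\big(4e(1+\log(T+1))\big)$.*

For fixed $\kappa$ and $m\ge T^{2\alpha}$, Theorems 2 and 3 match up to a constant factor. Theorem 3 concerns the guarantee for arbitrary optimizers. It does not rule out a faster method for gradient stationarity alone.

## 5 Conclusion

We have shown that resampling units at power-law rates makes primal-dual training reach approximate stationary points when all weights of both networks are trained. The rate is polynomial when the loss is strongly convex-concave in the network outputs, and logarithmic when it is only convex-concave. The results require both players to be averages of bounded units. They concern a random iterate and do not assert global optimality. The best rate for gradient stationarity, the smallest sufficient width, and the practical performance of the method remain open.

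## References

Anonymous. Understand the dynamics of GANs via primal-dual optimization. Manuscript under double-blind review, 2018.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). In *ICML*, 2017.

A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. In *COLT*, 2023.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026a.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000, 2026b.

C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, and J. Bruna. A mean-field analysis of two-player zero-sum games. In *NeurIPS*, 2020.

V. J. Ervin and J. P. Roop. Variational formulation for the stationary fractional advection dispersion equation. *Numer. Methods Partial Differential Equations*, 22, 2006.

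M. Feischl. Inf-sup stability implies quasi-orthogonality. *Math. Comp.*, 91, 2022.

M. Feischl and D. Niederkofler. Quasi-orthogonality is a geometric property. arXiv:2611.25919, 2026.

T. Gantumur. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. arXiv:2609.16265, 2026.

I. Goodfellow et al. Generative adversarial nets. In *NIPS*, 2014.

C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. *J. Econometrics*, 14, 1980.

P. Grnarova et al. A domain agnostic measure for monitoring and evaluating GANs. In *NeurIPS*, 2019.

C. Ledig et al. Photo-realistic single image super-resolution using a generative adversarial network. In *CVPR*, 2017.

L. Liao et al. Provably efficient neural estimation of structural equation models: An adversarial approach. In *NeurIPS*, 2020.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

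Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games: A mean-field perspective. In *ICML*, 2023.

O. Mangoubi and N. K. Vishnoi. Greedy adversarial equilibrium: An efficient alternative to nonconvex-nonconcave min-max optimization. In *STOC*, 2021.

N. Masuda, N. Gibert, and S. Redner. Heterogeneous voter models. *Phys. Rev. E*, 82, 2010.

F. A. Oliehoek et al. Beyond local Nash equilibria for adversarial networks. arXiv:1806.07268, 2018.

D. Patel and E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization & dynamics. In *NeurIPS*, 2025.

G. Rotskoff, S. Jelassi, J. Bruna, and E. Vanden-Eijnden. Global convergence of neuron birth-death dynamics. arXiv:1902.01843, 2019.

I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. In *NeurIPS*, 2023.

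T. Salimans et al. Improved techniques for training GANs. In *NIPS*, 2016.

E.-V. Vlatakis-Gkaragkounis, L. Flokas, and G. Piliouras. Poincaré recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. In *NeurIPS*, 2019.

G. Wang and L. Chizat. Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games. arXiv:2602.11999, 2026.

S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, and N. He. The complexity of nonconvex-strongly-concave minimax optimization. In *UAI*, 2021.

## A Convergence analysis of the resampled algorithm

We use two facts repeatedly. First, take $u=(X,Y)$ and $u'=(X',Y')$ in $\mathcal U$. Adding the strong convexity inequality in $X$ to the strong concavity inequality in $Y$ gives

$$f(X',Y)-f(X,Y')\ge\langle F(u),u'-u\rangle+\tfrac12\|u'-u\|^2.\tag{7}$$

Exchanging $u$ and $u'$ and adding shows that $\langle F(u')-F(u),u'-u\rangle\ge\|u'-u\|^2$.

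Second, define the tails $Q_n=\sum_{k>n}p_k=\frac1m\sum_j(1-\rho_j)^n$, with $Q_0=1$. Since $\min\{T,x^{-1/\alpha}\}$ is nonincreasing in $x$,

$$\sum_{n=0}^{T-1}Q_n\le\frac1m\sum_j\min\{T,1/\rho_j\}\le\int_0^1\min\{T,x^{-1/\alpha}\}\,dx\le\frac{T^{1-\alpha}}{1-\alpha}.\tag{8}$$

### A.1 Proof of Lemma 1

After expanding in an orthonormal basis, it suffices to treat real sequences. Put $\hat a(\xi)=\sum_ta_te^{-it\xi}$ and $\sigma(\xi)=1-\sum_kp_ke^{-ik\xi}$. Parseval's identity gives

$$\mathcal E(a)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\sigma\,|\hat a|^2\,d\xi,\qquad\mathcal A(a,b)=\frac1{2\pi}\int_{-\pi}^\pi(-2i\operatorname{Im}\sigma)\,\hat a\,\overline{\hat b}\,d\xi.$$

We have $2|\hat a||\hat b|\le|\hat a|^2+|\hat b|^2$ and $\sigma(-\xi)=\overline{\sigma(\xi)}$. It is therefore enough to prove

$$\operatorname{Re}\sigma(\xi)-\kappa|\operatorname{Im}\sigma(\xi)|\ge-\frac{2(1+\kappa)}m,\qquad0<\xi<\pi.\tag{9}$$

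Fix such a $\xi$. Summing the geometric series in (6) gives $\sigma=\frac1m\sum_jq(\rho_j)$, where

$$q(\rho)=\frac{1-e^{-i\xi}}{1-(1-\rho)e^{-i\xi}}=(1+r)\frac{\omega^2+i\omega r}{\omega^2+r^2},\qquad\omega=\tan\frac\xi2,\quad r=\frac\rho{2-\rho}.$$

In particular $\operatorname{Im}q\ge0$. So the left side of (9) equals $\frac1m\sum_jK(\rho_j)$, where $K=\operatorname{Re}q-\kappa\operatorname{Im}q$.

**Step 1) Infinite width.** The substitution $x^{1/\alpha}=\rho=2r/(1+r)$ gives

$$\int_0^1K(x^{1/\alpha})\,dx=\alpha2^\alpha\int_0^\infty\chi(r)J(r)\,dr,$$

where

$$J(r)=r^{\alpha-1}\frac{\omega^2-\kappa\omega r}{\omega^2+r^2},\qquad\chi(r)=(1+r)^{-\alpha}\mathbf 1_{\{r\le1\}}.$$

For $0<s<2$ we have $\int_0^\infty\frac{r^{s-1}}{\omega^2+r^2}dr=\frac{\pi\omega^{s-2}}{2\sin(\pi s/2)}$. Since $\kappa=\cot(\pi\alpha/2)$,

$$\int_0^\infty J(r)\,dr=\frac{\pi\omega^\alpha}2\Big(\frac1{\sin(\pi\alpha/2)}-\frac\kappa{\cos(\pi\alpha/2)}\Big)=0.$$

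The function $J$ is positive before $r_0=\omega/\kappa$ and negative after it, and $\chi$ is nonincreasing. Hence $\int\chi J=\int(\chi-\chi(r_0))J\ge0$.

**Step 2) Finite width.** The Riemann sum $\frac1m\sum_jK((j/m)^{1/\alpha})$ differs from the integral in Step 1 by at most $1/m$ times the total variation of $K$ on $[0,1]$. That variation is at most $(1+\kappa)\int_0^1|q'|$, and

$$\int_0^1|q'(\rho)|\,d\rho=2\sin\frac\xi2\int_0^1\frac{dx}{1-2x\cos\xi+x^2}=\frac{(\pi-\xi)/2}{\sin((\pi-\xi)/2)}\le\frac\pi2<2.$$

Together with Step 1, this proves (9). □

### A.2 Proof of Lemma 2

For any real sequence with $P_t=0$ for $t<0$, collecting coefficients gives

$$\sum_{t=0}^{T-1}\sum_kp_k(P_{t-k}-P_t)=-\sum_{t=0}^{T-1}Q_{T-1-t}P_t.\tag{10}$$

Let $\Sigma$ denote $T$ times the left side of the lemma. By (8), it suffices to show

$$\Sigma\le MD\sum_{n=0}^{T-1}Q_n+\frac{2(1+\kappa)TD^2}m.\tag{11}$$

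#### A.2.1 Linear coupling

In this subsection write $z_t=(X_t,Y_t)$ and $u_*=(X_*,Y_*)$. For $t<T$ define

$$P_t=f(X_t,Y_*)-f(X_*,Y_t),\qquad a_t=\frac{g(X_t)-g(X_*)}\kappa,\qquad b_t=Y_t-Y_*.$$

All three vanish for $t<0$. Set $a_t=b_t=0$ for $t\ge T$. For $s,t<T$, the form (1) gives the identity

$$f(X_s,Y_t)-f(X_t,Y_s)=P_s-P_t+\kappa\big(\langle a_s,b_t\rangle-\langle a_t,b_s\rangle\big).$$

Since $g$ is $\kappa$-Lipschitz, we also have $\|a_s-a_t\|^2+\|b_s-b_t\|^2\le\|z_s-z_t\|^2$. Hence (7) implies

$$\langle F(z_t),z_s-z_t\rangle\le P_s-P_t+\kappa\big(\langle a_s,b_t\rangle-\langle a_t,b_s\rangle\big)-\tfrac12\|a_s-a_t\|^2-\tfrac12\|b_s-b_t\|^2.$$

Take $s=t-k$, multiply by $p_k$, and sum over $k\ge1$ and $0\le t<T$. The area terms sum to $\kappa\mathcal A(a,b)$. The quadratic terms give $-\mathcal E(a)-\mathcal E(b)$, except that the terms of $\mathcal E(a)+\mathcal E(b)$ with $t\ge T$ are missing. These missing terms total

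$$\tfrac12\sum_{t=0}^{T-1}Q_{T-1-t}\big(\|a_t\|^2+\|b_t\|^2\big).$$

Using (10) and $\|a_t\|^2+\|b_t\|^2\le\|z_t-u_*\|^2\le D^2$, we obtain

$$\Sigma\le\big[\kappa\mathcal A(a,b)-\mathcal E(a)-\mathcal E(b)\big]+\sum_{t=0}^{T-1}Q_{T-1-t}\big(\tfrac12\|z_t-u_*\|^2-P_t\big).$$

Lemma 1 bounds the bracket by $2(1+\kappa)TD^2/m$. By (7),

$$\tfrac12\|z_t-u_*\|^2-P_t\le-\langle F(u_*),z_t-u_*\rangle\le MD.$$

This proves (11).

#### A.2.2 General coupling

Here $\kappa=L$. Put $z_t=u_*$ also for $t\ge T$, and define $a_t=(F(z_t)-F(u_*))/L$ and $b_t=z_t-u_*$. The Lipschitz property gives $\mathcal E(a)\le\mathcal E(b)$ and $\|a_t\|\le\|b_t\|\le D$. Strong monotonicity gives $L\,\mathcal E(a,b)\ge\mathcal E(b)$. Expanding the definitions and using Lemma 1,

$$L\sum_t\Big\langle a_t,\sum_kp_kb_{t-k}-b_t\Big\rangle=-L\,\mathcal E(a,b)-\frac L2\mathcal A(a,b)\le-\mathcal E(b)+\frac{\mathcal E(a)+\mathcal E(b)}2+\frac{2(1+\kappa)TD^2}m.$$

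The first two terms on the right have a nonpositive sum. The remaining part of $\Sigma$ is (10) with $P_t=\langle F(u_*),b_t\rangle$, and $|P_t|\le MD$. This proves (11). □

### A.3 Proof of Lemma 3

Put $z_t=u_t+\tau d_t\in\mathcal U$ for $t\ge0$, and $z_t=u_0$ for $t<0$. Write $y_t^j=\Phi(\theta_j^t)$. By (4),

$$y_{t+1}^j=(1-\rho_j)y_t^j+\rho_jz_t+e_{t+1}^j.$$

Condition on everything up to and including the proposal at time $t$. The errors $e_{t+1}^j$ are then centered and independent over $j$. Unit $j$ changes with probability at most $\rho_j$, and its output moves by at most $D$, so $\mathbf E\|e_{t+1}^j\|^2\le\rho_jD^2$.

Unrolling the recursion and averaging over $j$ gives $u_t=\sum_{k\ge1}p_kz_{t-k}+\zeta_t$, where

$$\zeta_t=\frac1m\sum_j(1-\rho_j)^t(y_0^j-u_0)+\frac1m\sum_j\sum_{s=1}^t(1-\rho_j)^{t-s}e_s^j.$$

The first sum has norm at most $DQ_t$. The errors $e_s^j$ are pairwise orthogonal in $L^2$, so the second sum has second moment at most

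$$\frac{D^2}{m^2}\sum_j\rho_j\sum_{n\ge0}(1-\rho_j)^{2n}\le\frac{D^2}m.$$

Thus $\mathbf E\|\zeta_t\|\le DQ_t+D/\sqrt m$. Since $\sum_kp_kz_{t-k}-z_t=-\tau d_t-\zeta_t$,

$$-\tau\langle F(z_t),d_t\rangle\le\Big\langle F(z_t),\sum_kp_kz_{t-k}-z_t\Big\rangle+M\|\zeta_t\|.$$

Average over $t$ and apply Lemma 2 to each sample path, with $u_*=u_0$. Taking expectations and using (8) finishes the proof. □

By (A1), Lemma 3 implies

$$\frac1T\sum_{t=0}^{T-1}\mathbf E\big[-\langle F(u_t),d_t\rangle-L\tau\|d_t\|^2\big]\le\frac{B(T,m)}\tau.\tag{12}$$

### A.4 Proofs of Theorems 1 and 2

For Theorem 1, fix an iteration. Let $s_j=\theta_j^+-\theta_j$ and $s^2=\frac1m\sum_j\|s_j\|^2$. The optimality condition of the projection gives $\langle\Gamma_j,s_j\rangle\le-\beta\|s_j\|^2$. By (A3),

$$\langle F(u),d\rangle=\frac1m\sum_j\langle F(u),\Phi(\theta_j^+)-\Phi(\theta_j)\rangle\le-\Big(\beta-\frac{ML_2}2\Big)s^2,\qquad\|d\|\le L_1s.$$

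The condition on $\beta$ now yields

$$-\langle F(u),d\rangle-L\|d\|^2\ge\frac\beta2s^2=\frac{\|\nabla\mathcal L\|^2}{2\beta}.\tag{13}$$

Theorem 1 follows from (12) with $\tau=1$.

For Theorem 2, inequality (7) with $u=u_t$ and $u'=u_t^+$ reads $\delta_t\le-\langle F(u_t),d_t\rangle-\frac12\|d_t\|^2$. Apply (12) with $\tau=1/(2L)$. □

### A.5 Proof of Corollary 1

For $\lambda\in(0,1]$, consider the auxiliary loss

$$\frac1\lambda f(X,Y)+\frac12\|X-X_0\|^2-\frac12\|Y-Y_0\|^2.$$

It satisfies (A2) with both moduli equal to one, and (A1) with constants $(L+\lambda)/\lambda$ and $(M+\lambda D)/\lambda$. Run the algorithm with

$$\alpha=\frac2\pi\arctan\frac\lambda{L+\lambda}=\Theta(\lambda),$$

which is at most $1/2$. Lemma 3 allows arbitrary proposals, so it applies to the auxiliary loss even though the proposals are computed from $f$. Multiplying its conclusion by $\lambda$ gives

$$\frac1T\sum_t\mathbf E\big[-\langle F(u_t),d_t\rangle-L\tau\|d_t\|^2-\lambda D\|d_t\|\big]\le\frac C\tau\big(T^{-\alpha}+m^{-1/2}\big),$$

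where $C$ depends only on $L,M,D$.

For (a), we have $\tau=1$. By (13), the bracket is at least

$$\frac\beta2s^2-\lambda DL_1s\ge\frac{\|\nabla\mathcal L\|^2}{4\beta}-\frac{\lambda^2D^2L_1^2}\beta.$$

For (b), convexity and concavity give $\delta_t\le-\langle F(u_t),d_t\rangle$, so the bracket is at least $\delta_t-(L\tau+\lambda)D^2$.

Choose $\lambda$, and in (b) also $\tau$, as a small constant times $\epsilon$. Then choose $m$ and $T$ so that $T^{-\alpha}+m^{-1/2}$ is a small constant times $\epsilon^2$. □

### A.6 Proof of Corollary 2

Take $\tau=1$. In each iteration, use the proposal (5) with probability $1/2$. Otherwise propose $\theta_j^+=\theta_j\pm c\,\nu_jn_j$, with independent uniform signs. Here $n_j$ is a unit eigenvector for $\lambda_{\min}(H_j)$, and $c>0$ is a constant. Note that $\nu_j\le ML_2$.

Consider the second proposal and put $V=\frac1m\sum_j\nu_j^3$. Averaging over the signs cancels the first-order terms, so

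$$\mathbf E\langle F(u),d\rangle\le\Big(-\frac{c^2}2+\frac{ML_3c^3}6\Big)V.$$

Splitting $d$ into its mean and its fluctuation gives

$$\mathbf E\|d\|^2\le\Big(\frac{L_2c^2}{2m}\sum_j\nu_j^2\Big)^2+\frac{(cL_1ML_2)^2}m\le\frac{c^4ML_2^3}4V+\frac{(cL_1ML_2)^2}m.$$

For small enough $c$, it follows that $\mathbf E[-\langle F(u),d\rangle-L\|d\|^2]\ge c^2V/4-O(1/m)$. Combine this with (13) for the first proposal, and apply (12). □

## B Proofs of the lower bounds

### B.1 Proof of Proposition 1

**(a)** Bernasconi et al. (2026b, Theorem 4.1) prove that the following problem is PPAD-hard. Given a polynomial of degree two on $[0,1]^n\times[0,1]^n$ with coefficients in $[-1,1]$, find a min-max stationary point to inverse-polynomial accuracy. They use approximate KKT conditions. On the cube, each violation of these conditions is at most a polynomial factor times $\|\nabla\mathcal L\|$.

Write the polynomial as $c_1(v)+v^\top Aw-c_2(w)$. Choose $s\ge1$ with $s^2\ge\|A\|/\kappa$, and put

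$$\phi(v)=\Big(sv,\sqrt{C+2c_1(v)-s^2\|v\|^2}\Big),\qquad\psi(w)=\Big(sw,\sqrt{C+2c_2(w)-s^2\|w\|^2}\Big).$$

Here $s$ and $C$ are polynomially bounded, and $C$ is large enough that both radicands are at least one. Let $\mathcal X,\mathcal Y$ be the convex hulls of the images. With $X_1,Y_1$ denoting the first blocks, define

$$f(X,Y)=\tfrac12\|X\|^2+s^{-2}X_1^\top AY_1-\tfrac12\|Y\|^2.$$

Then $f_1$ is the given polynomial, the coupling is $\kappa$-Lipschitz, and (A1)–(A3) hold with polynomial constants.

**(b)** Let $\mathcal V=\mathcal W=[-1,1]$, let $\phi(v)=\psi(v)=(v,v^2/2-2)$, and take $f=\frac12\|X\|^2+X_1Y_1-\frac12\|Y\|^2$. Initialize all units at the same point $(v,w)\ne0$. They remain identical and follow the dynamics of

$$f_1(v,w)=c(v)+vw-c(w),\qquad c'(v)=-v+v^3/2.$$

On $[-1,1]$ we have $vc'(v)\le-v^2/2$, $|c'(v)|\le|v|$ and $|c'(v)|<1$.

The origin is the only stationary point. Indeed, an interior stationary point satisfies $vc'(v)+wc'(w)=0$, so it is the origin. On the boundary, $w=\pm1$ forces $v=-w$, while $v=\pm1$ forces $w=v$. These conditions are incompatible.

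Let $\eta_1,\eta_2\in(0,1/4]$ be the stepsizes, and define the positive definite form $E=v^2/\eta_1+w^2/\eta_2-vw$. A step without active projection has $v'=v-\eta_1(c'(v)+w)$ and $w'=w+\eta_2(v'-c'(w))$. Since $|v'|\le\frac54|v|+\frac14|w|$,

$$E(v',w')-E(v,w)=-(v+v')c'(v)-(w+w')c'(w)\ge v^2+w^2-\tfrac14|vw|-\tfrac14|v'w|\ge0.$$

A step with active projection ends on the boundary, where $E\ge3$. The iterates therefore stay in a compact set that excludes the origin. By continuity, the proximal gradient is bounded below on this set. □

### B.2 Proof of Theorem 3

**Step 1) The loss.** Put $N=T+1$. Let $A$ be the $N\times N$ lower triangular Toeplitz matrix whose entries are the Taylor coefficients of $(1-z)^{1-\alpha}$. Let $S$ and $R$ be its symmetric and antisymmetric parts. The symbol of $A$ is

$$\varsigma(\xi)=\big(2\sin(\xi/2)\big)^{1-\alpha}e^{i(1-\alpha)(\pi-\xi)/2},\qquad0<\xi<2\pi.$$

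Since $\tan((1-\alpha)\pi/2)=\kappa$, we have $\operatorname{Re}\varsigma>0$ and $|\operatorname{Im}\varsigma|\le\kappa\operatorname{Re}\varsigma$. By Parseval's identity and the Cauchy–Schwarz inequality, $S$ is positive definite and $|x^\top Ry|\le\kappa\|x\|_S\|y\|_S$.

Equip $\mathbb R^N$ with the norm $\|\cdot\|_S$. Let $\mathcal X=\mathcal Y$ be its unit ball, and let $\phi,\psi$ be the identity on that ball. Put $c=(2N^\alpha)^{-1/2}$. Let $x_n$ have its first $n$ coordinates equal to $c$ and the others zero. With $b=Ax_N$, define

$$f(X,Y)=\tfrac12X^\top SX-b^\top X+X^\top RY-\tfrac12Y^\top SY+b^\top Y.$$

This has the form (1), with $\mu=\gamma=1$, $L_g=\kappa$ and $L=1+\kappa$.

The sum of the entries of the leading $n\times n$ block of $A$ is the coefficient of $z^{n-1}$ in $(1-z)^{-1-\alpha}$. Hence

$$\|x_n\|_S^2=c^2\prod_{j=1}^{n-1}\Big(1+\frac\alpha j\Big)\le2c^2n^\alpha\le1,$$

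so every $x_n$ is feasible.

Let $V_n$ be the span of the first $n$ coordinates, with $V_0=\{0\}$. At $(x_n,x_n)$, the Euclidean gradients of $f$ in $X$ and $Y$ are $\pm A(x_n-x_N)$. Their first $n$ coordinates vanish because $A$ is lower triangular. Therefore

$$F(x_n,x_n)\perp V_n\times V_n.\tag{14}$$

In particular $F(x_N,x_N)=0$, which gives $\|F\|\le LD$.

**Step 2) The optimizers.** Initialize all units at zero. Given $(X,Y)$, let $n$ be the least index with $X,Y\in V_n$. Each optimizer returns a network whose units all equal that player's best response within the feasible part of $V_{\min\{n+1,N\}}$. Such proposals are never harmful. By induction, after $T$ calls every available unit lies in $V_T$.

Thus the output $(X,Y)$ has index $n\le T$. Comparing the best responses with $x_{n+1}$, and using (7) and (14), gives

$$\delta\ge f(X,x_{n+1})-f(x_{n+1},Y)\ge\tfrac12\|X-x_{n+1}\|_S^2+\tfrac12\|Y-x_{n+1}\|_S^2.\tag{15}$$

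**Step 3) The distance.** Let $x\in V_{n+1}$ have $(n+1)$st coordinate $\pm c$. All means below are over $\xi\in(0,2\pi)$. By Jensen's formula for polynomials, the mean of $\log|\hat x|^2$ is at least $\log c^2$.

The mean of $\log(2\sin(\xi/2))$ is zero, and $\cos((1-\alpha)(\pi-\xi)/2)\ge\sin(\xi/2)$. So the mean of $\log\operatorname{Re}\varsigma$ is at least $-\log2$. The inequality of arithmetic and geometric means gives

$$\|x\|_S^2=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\varsigma\,|\hat x|^2\,d\xi\ge\frac{c^2}2.$$

Applying this to both terms in (15) yields $\delta\ge c^2/2=N^{-\alpha}/4$.

For the last claim, take $\kappa=\log N$ and divide $f$ by $1+\kappa$. Then $L=1$ and $M\le D$. Since $\alpha\le1/\kappa$, we have $N^{-\alpha}\ge1/e$, and so $\delta\ge1/\big(4e(1+\log N)\big)$. □
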